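# Denoising as Retraction: Sharp Error Bounds in Dimension, Curvature and Reach

Claude

*Autonomous unpublished manuscript*

## Abstract

For data on a manifold, the ideal denoising map of a flow approximates nearest-point projection, and its Jacobian approximates the derivative of that projection. Liu et al. (2026) bound both errors by $C\sigma^2$ at noise levels $\sigma\le\sigma_0$, with $C$ and $\sigma_0$ unspecified. Under the same hypotheses, we prove non-asymptotic bounds that are explicit up to universal constants. Consider a $k$-dimensional manifold of unit reach, a density whose log-derivatives are bounded by $k$, and the tube of radius $1-\lambda$. For a fixed bound on the variation of curvature, the two errors have worst-case orders $k\sigma^2\lambda^{-3/2}$ and $k\sigma^2\lambda^{-3}$, until they saturate at $\sigma\sqrt{k/\lambda}$ and $\lambda^{-1}$. These bounds hold for $\sigma^2\lesssim\lambda/(k+\mathcal E)$, where $\mathcal E$ is a normalized log-volume when the density is uniform. The ambient dimension plays no role. Matching examples show that both errors and the noise threshold are optimal, jointly in all parameters.

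## 1 Introduction

A flow-matching policy carries geometric information about the actions it was trained on. One velocity evaluation gives a denoising map $R$, which pulls an action toward the behavior manifold $\mathcal M$. Its Jacobian $J$ suppresses directions that leave $\mathcal M$. Denoising Riemannian gradient descent (Kharitenko et al., 2026) and RetraQ (Liu et al., 2026) use these operators as a retraction and a tangent filter.

The main guarantee for RetraQ is Proposition 3 of Liu et al. (2026). On any tube thinner than the reach, $R$ and $J$ are within $C\sigma^2$ of the projection $\Pi$ and its derivative, once $\sigma\le\sigma_0$. However, $C$ and $\sigma_0$ come from a compactness argument. The guarantee therefore leaves open how much noise is admissible in high dimension, and how the error grows toward the edge of the tube.

We answer both questions by replacing the Laplace expansion with convexity on the manifold. Near the projected point, the denoising posterior is geodesically log-concave. Integration by parts then controls its mean, and two variance inequalities enclose its covariance.

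Our contributions are:

- **Explicit error bounds.** We bound both operators on every tube thinner than the reach. The coefficient of $\sigma^2$ is linear in the intrinsic dimension and independent of the ambient dimension, diameter and volume.
- **The admissible noise level.** We identify $\sigma_0$ with no logarithmic loss, through a volume estimate for the sublevel sets of the distance function.
- **Matching lower bounds.** We show that the errors and the threshold are optimal in every dimension, for every curvature bound and tube radius.

Section 4 presents the results, and Section 5 compares them with earlier work. Formal statements and proofs are in Appendix A.

## 2 Preliminaries

**Denoising map.** Let $X\sim\mu$ and $Z\sim\mathcal N(0,I_D)$ be independent. The ideal map and its Jacobian are (Manor & Michaeli, 2024)
$$R(a)=\mathbb E[X\mid X+\sigma Z=a],\qquad J(a)=\sigma^{-2}\operatorname{Cov}[X\mid X+\sigma Z=a].$$
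A population-optimal flow evaluated at guidance level $t_g$ gives this map with $\sigma=(1-t_g)/t_g$.

**Behavior manifold.** We keep the hypotheses of Liu et al. (2026).

- **(A1)** $\mathcal M\subset\mathbb R^D$ is a compact $C^4$ submanifold of dimension $1\le k<D$, with no boundary and with reach at least $\tau>0$.
- **(A2)** The probability measure $\mu$ has density $p=e^{-V}$ for the volume measure of $\mathcal M$, where $V\in C^2(\mathcal M)$.

All lengths, including $\sigma$, are measured in units of $\tau$, so that $\tau=1$. We write $P_x$ for the tangent projector at $x$ and $\mathrm{II}$ for the second fundamental form. For $0\le r<1$, the tube is $U_r=\{a:\operatorname{dist}(a,\mathcal M)\le r\}$. Matrices and tensors carry the operator norm.

**Parameters.** Let $\omega_k$ be the volume of the unit $k$-ball. Choose $\kappa\ge1$, $n\ge k$ and $\mathcal E\ge0$ such that, on $\mathcal M$,
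$$\|\nabla^2\mathrm{II}\|\le\kappa,\qquad |\nabla V|\le n,\qquad\|\nabla^2V\|\le n,\qquad p\ge e^{-\mathcal E}/\omega_k.\tag{1}$$
Such numbers always exist under (A1)–(A2). For the uniform density, one can take $n=k$ and $\mathcal E=\log^+(\operatorname{vol}\mathcal M/\omega_k)$. The letters $c$ and $C$, and the symbols $O$, $\lesssim$ and $\asymp$, involve only **universal** constants.

## 3 Geometric Constraints on the Posterior

The errors are governed by the margin $\lambda$ to the reach and by two lengths $s$ and $\ell$:
$$\lambda=1-r,\qquad s=\sigma\sqrt{n/\lambda},\qquad \ell=\sqrt{\lambda/\kappa},\qquad\theta=\min\{1,s/\ell\}.\tag{2}$$

**Spread: the potential is convex.** For $a\in U_r$, the function $\frac12|x-a|^2$ has Hessian at least $\lambda/2$ on a geodesically convex neighborhood of $\Pi(a)$ in $\mathcal M$. The posterior on that neighborhood therefore has radius $O(s)$.

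**Asymmetry: nearly maximal curvature varies slowly.** The Hessian is small only in directions where the curvature is close to its upper bound $1$. A function close to its upper bound has a small derivative. As a result, the Hessian stays comparable to itself over the length $\ell$, which is of order $\sqrt\lambda$ rather than $\lambda$. The ratio $\theta$ measures how much of this variation the posterior sees.

**Distant points: sublevel sets fold.** Points far from $\Pi(a)$ can be almost as close to $a$ as $\Pi(a)$ is. We show that they lie near a mirror image of the part of the sublevel set around $\Pi(a)$. This controls their volume.

## 4 Sharp Error of the Denoising Map

### 4.1 The Error Bounds

Proposition 3 shows that if
$$\sigma^2\le c\,\frac{\lambda}{n+\mathcal E},\tag{3}$$
then for every $a\in U_r$,
$$\underbrace{|R(a)-\Pi(a)|\le C\,s\,(s+r\theta)}_{\text{retraction}},\qquad\underbrace{\|J(a)-\mathrm D\Pi(a)\|\le C\,\frac{\theta\,(s+r\theta)}{\lambda}}_{\text{tangent filter}}.\tag{4}$$
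Both right-hand sides are of order $\sigma^2$ as $\sigma\to0$, so (4) contains the earlier guarantee. The global parameter $\mathcal E$ enters only the threshold.

Proposition 4 shows that (3) and (4) are optimal for $n=k$ and $\mathcal E\ge6k$. Below the threshold, the worst-case errors include the following regimes.

| Regime | Error of $R$ | Error of $J$ |
|---|---|---|
| $r=0$ | $k\sigma^2$ | $\min\{\sqrt\kappa\,k\sigma^2,\ \sqrt k\,\sigma\}$ |
| $r\ge\frac12$ and $\kappa k\sigma^2\le\lambda^2$ | $\sqrt\kappa\,k\sigma^2\lambda^{-3/2}$ | $\kappa\,k\sigma^2\lambda^{-3}$ |
| $r\ge\frac12$ and $\kappa k\sigma^2\ge\lambda^2$ | $\sigma\sqrt{k/\lambda}$ | $\lambda^{-1}$ |

Uniform densities on convex hypersurfaces attain all of these orders. A constant factor above the threshold (3), the map can miss the projection by half the reach.

### 4.2 Consequences for the RetraQ Update

Let $a\in\mathcal M$, let $g$ be a critic gradient, and suppose that $d=\eta|g|\le1/4$ and $\sigma^2\le c/(n+\mathcal E)$. Then
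$$\bigl|R(a+\eta J(a)g)-\Pi(a+\eta P_ag)\bigr|\le C\,n\sigma^2\,(1+d\sqrt\kappa).$$
Indeed, for small $c$, (4) at $r=0$ gives $\|J(a)-P_a\|\le\min\{1,C\sqrt\kappa\,n\sigma^2\}$. Both arguments thus lie in the ball of radius $2d$ about $a$, on which $\|\mathrm D\Pi\|\le2$. Applying (4) with $r=2d$ finishes the estimate. In particular, the variation of curvature does not affect this bound for steps shorter than $\kappa^{-1/2}$.

## 5 Related Work

**Denoisers as projections.** Wan et al. (2024) prove that the denoiser converges to the projection away from the medial axis. Kharitenko et al. (2026) obtain the rate $\sigma|\log\sigma|^3$ for both operators, and Zhang et al. (2026) obtain $\sigma|\log\sigma|$ for the map on $C^2$ manifolds. The closest results are the $O(\sigma^2)$ bounds of Liu et al. (2026) and, for uniform densities, Chen et al. (2026). Those statements leave the dependence on the manifold and the tube unspecified.

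Small-noise expansions identify the mean-curvature bias (Li & Yao, 2026; Qiao & Yao, 2026) and extend to boundaries and corners (Brosse & Dalalyan, 2026). The leading coefficient of that bias already shows a factor $k$. A normal error of the form $C_{\rm loc}k\sigma^2/(2\tau)$, with a localization constant $C_{\rm loc}$, appears in Zhou et al. (2026). Azangulov et al. (2024) control the posterior at typical noisy samples independently of $D$. We know of no earlier result that gives the joint worst-case dependence in (4) or the sharp threshold (3).

**Convexity and high-dimensional Laplace approximation.** Measuring derivatives in the Hessian norm is standard in non-asymptotic Laplace theory (Spokoiny, 2022; Katsevich, 2023). In our scaling, Gaussian approximation of a whole posterior generally needs $k^2\sigma^2\ll1$. We approximate only two moments, and our dimension requirement is $k\sigma^2\ll1$.

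Pairing the Brascamp–Lieb and Cramér–Rao inequalities is a familiar way to bound Euclidean denoising covariances (e.g., Wainwright, 2025). We use the Riemannian inequality of Kolesnikov & Milman (2017), with Bochner's formula for the lower bound. The convex neighborhood comes from Boissonnat et al. (2019). The derivative bound behind $\ell$ is a matrix form of the inequality of Glaeser (1963).

## 6 Conclusion

The accuracy of denoising as a retraction is set by the posterior radius and by the length over which the distance Hessian varies. Comparing the two gives the worst-case error of both operators, from the manifold itself to the edge of the tube.

**Limitations and future work.** We do not evaluate the universal constants, so the bounds are not numerical certificates at a given guidance level. Optimality is proved for $n=k$, and much steeper densities may allow finer bounds. Boundaries, data off the manifold and learning errors lie outside our analysis. Learning errors add to (4) as in Proposition 4 of Liu et al. (2026).

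## A Theoretical Results

Section A.1 localizes the posterior, and Section A.2 bounds its moments. Section A.3 proves the main result, and Section A.4 proves its optimality.

**Standard facts.** Let $d_{\mathcal M}$ be geodesic distance. Facts (F1)–(F3) use that the reach is at least $1$.

- **(F1)** If $x,y\in\mathcal M$ and $\nu$ is a unit normal at $y$, then $|\langle x-y,\nu\rangle|\le\frac12|x-y|^2$ (Federer, 1959, Thm. 4.18).
- **(F2)** We have $\|\mathrm{II}\|\le1$, the sectional curvatures lie in $[-2,1]$, and the injectivity radius is at least $\pi$ (Aamari et al., 2019, Prop. A.1). Hence $\|\mathrm{Ric}\|\le2k$. By Rauch and Hessian comparison, the Jacobian determinant of $\exp_y$ lies in $[C^{-k},C^k]$ on the ball of radius $2$, and $k/2\le\Delta\frac12d_{\mathcal M}(y,\cdot)^2\le2k$ on the ball of radius $1$.
- **(F3)** If $|x-y|<2$, then $d_{\mathcal M}(x,y)\le2\arcsin(|x-y|/2)$. A closed Euclidean ball of radius less than $1$ meets $\mathcal M$ in a geodesically convex set (Boissonnat et al., 2019, Thm. 1 and Cor. 1).
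- **(F4)** Let $e^{-\Phi}\mathrm{vol}$ be a probability measure on a smooth, compact, connected, oriented manifold with convex boundary. If $\mathrm{Ric}+\nabla^2\Phi\succ0$, then every smooth $f$ satisfies $\operatorname{Var}f\le\mathbb E\langle(\mathrm{Ric}+\nabla^2\Phi)^{-1}\nabla f,\nabla f\rangle$ (Kolesnikov & Milman, 2017, Thm. 1.2). In dimension one, this is the classical Brascamp–Lieb inequality on an interval.

**Setting.** We may assume that $\mathcal M$ and $V$ are smooth. To see this, approximate them in $C^4$ and $C^2$, respectively. The bounds (1) and the reach bound persist up to $o(1)$ (Federer, 1959, Thm. 4.19), and $R,J,\Pi,\mathrm D\Pi$ converge pointwise. Decreasing $r$ weakens (3) and strengthens (4), so we may also assume $\operatorname{dist}(a,\mathcal M)=r$.

Write $a=m+r\nu$, where $m=\Pi(a)$ and $\nu$ is a unit normal at $m$. The posterior is $\rho\propto e^{-\phi/\sigma^2}\mu$, with $\phi(x)=\frac12|x-a|^2-\frac12r^2$. By (F1) and (F2),
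$$\tfrac\lambda2|x-m|^2\le\phi(x)\le|x-m|^2,\qquad W:=\nabla^2\phi=I+\langle\mathrm{II},x-a\rangle\succeq(1-|x-a|)I.\tag{5}$$
Put $S_\nu=\langle\mathrm{II}_m,\nu\rangle$ and $H=W(m)=I-rS_\nu$. Then $\lambda I\preceq H\preceq2I$, and the derivative of the projection is $\mathrm D\Pi(a)=H^{-1}P_m$.

Let $\Omega=\{x\in\mathcal M:\phi(x)\le\lambda/8\}$. On $\Omega$ we have $|x-m|\le\frac12$ and $|x-a|\le1-\frac\lambda2$, so $W\succeq\frac\lambda2I$. By (F3), $\Omega$ is geodesically convex. As a sublevel set of a strongly convex function, it is a smooth closed ball with convex boundary. Each $x\in\Omega$ equals $\exp_mu$ for a unique $u$ with $|u|<1$, and $\phi(x)\ge\lambda|u|^2/4$.

From now on, $\mathbb E$ and $\operatorname{Cov}$ refer to $\rho$ **conditioned on $\Omega$**. In Sections A.1–A.3 we assume (3) with $c$ sufficiently small. In particular, $s^2\le c$.

### A.1 Where the Posterior Lies

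**Proposition 1 (Volume growth and localization).**

(i) For every $t\ge\lambda/8$,
$$\mu\{\phi\le t\}\le e^{\mathcal E+Cn}\,(t/\lambda)^k\,\mu\{\phi\le\lambda/16\}.$$

(ii) If $|f(x)|\le1+|x-m|^2$ on $\mathcal M$, then $|\int f\,d\rho-\mathbb Ef|\le C\sigma^4/\lambda^2\le Cs^4$. In particular,
$$R(a)=\mathbb Ex+O(s^4),\qquad J(a)=\sigma^{-2}\operatorname{Cov}x+O(s^2/\lambda).\tag{6}$$

*Proof.* *Step 1: comparison with a circle.* Let $\gamma$ be a unit-speed geodesic from $m$. Put $z=\gamma-a$ and $\varphi=\phi\circ\gamma$. Since $|z''|\le1$, $\varphi''=1+\langle z'',z\rangle$ and $|z|^2=2\varphi+r^2$,
$$|z''+z|^2\le2(\varphi''+\varphi).$$
Thus $(\varphi'\sin-\varphi\cos)'=(\varphi''+\varphi)\sin\ge0$ on $[0,\pi]$. Because $\varphi(0)=\varphi'(0)=0$,
$$\varphi/\sin\ \text{ is nondecreasing on }(0,\pi).\tag{7}$$
Variation of constants gives $\varphi(L)=\int_0^L\sin(L-t)(\varphi''+\varphi)\,dt$. Applying the same formula to $z$, and then Cauchy–Schwarz, yields for $L<\pi$
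$$|z(L)+r\nu\cos L-\gamma'(0)\sin L|\le\int_0^L\sin(L-t)\,|z''+z|\,dt\le2\sqrt{\varphi(L)}.\tag{8}$$

*Step 2: folding.* Let $N=\{\phi\le t,\ d_{\mathcal M}(m,\cdot)\le\pi/2\}$, and let $N^*$ be its reflection in the hyperplane $a+\nu^\perp$. We claim that every $x$ with $\phi(x)\le t$ is within $4\sqrt t$ of $N\cup N^*$.

If $|x-m|\ge2$, the parallelogram law gives $|x-(2a-m)|^2\le4t+4r^2-4\le4t$, and $2a-m\in N^*$.

Otherwise, (F3) gives $x=\gamma(L)$ with $L<\pi$. If $L\le\pi/2$, then $x\in N$. If $L>\pi/2$, then $\gamma(\pi-L)\in N$ by (7). By (8), applied at $L$ and at $\pi-L$, the reflection of this point is within $4\sqrt t$ of $x$.

*Step 3: volumes.* Suppose $t\le1/64$. Take a maximal $\sqrt t$-separated subset of $N$, with $K$ points. By Step 2, $\{\phi\le t\}$ is covered by $2K$ Euclidean balls of radius $5\sqrt t$. By (F2) and (F3), its volume is at most $2K\omega_k(C\sqrt t)^k$.

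The open geodesic balls of radius $\sqrt t/2$ about the $K$ points are disjoint, and $W\preceq3I$ on them. For such a center $y$ and $|v|\le\sqrt t/2$, we get
$$\phi(\exp_yv)+\phi(\exp_y(-v))\le2t+3|v|^2\le3t.$$
As $\phi\ge0$, these balls lie in $N'=\{\phi\le3t,\ d_{\mathcal M}(m,\cdot)\le2\}$. Hence $\operatorname{vol}\{\phi\le t\}\le C^k\operatorname{vol}N'$.

For $L\le2$ and $0<\beta\le1$, (7) gives $\varphi(\beta L)\le3\beta\varphi(L)$. With $\beta=\lambda/(144t)$, the map $\exp_mu\mapsto\exp_m(\beta u)$ therefore sends $N'$ into $\{\phi\le\lambda/16\}$. By (F2),
$$\operatorname{vol}\{\phi\le t\}\le(Ct/\lambda)^k\operatorname{vol}\{\phi\le\lambda/16\}.$$
Integrating $p$ over a unit geodesic ball and using $|\nabla V|\le n$ gives $p\le e^{Cn}/\omega_k$. So $\max p/\min p\le e^{\mathcal E+Cn}$, and (i) follows for $t\le1/64$.

For $t>1/64$, note that $\{\phi\le\lambda/16\}$ contains the geodesic ball of radius $\sqrt\lambda/4$ about $m$. Its mass is at least $e^{-\mathcal E}(\sqrt\lambda/C)^k$, so the right side of (i) is at least $1$.

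*Step 4: tails.* Split $\mathcal M\setminus\Omega$ into the shells $j\lambda/16<\phi\le(j+1)\lambda/16$ with $j\ge2$. On the $j$th shell, (5) gives $1+|x-m|^2\le j+1\le3^{j-1}$. By (i) and (3),
$$\delta:=\int_{\mathcal M\setminus\Omega}(1+|x-m|^2)\,d\rho\le e^{\mathcal E+Cn}\sum_{j\ge2}\bigl(3^{k+1}e^{-\lambda/(16\sigma^2)}\bigr)^{j-1}\le2e^{-\lambda/(32\sigma^2)}\le\frac{C\sigma^4}{\lambda^2}.$$
Finally, $|\int f\,d\rho-\mathbb Ef|=|\int_{\mathcal M\setminus\Omega}(f-\mathbb Ef)\,d\rho|\le3\delta$. Taking $f=\langle e,x-m\rangle$ and its square, for unit vectors $e$, gives (6). ∎

### A.2 Moments and Covariance of the Posterior

Put $\zeta=1+\sqrt{\phi/(n\sigma^2)}$, so that $|u|\le2s\zeta$ on $\Omega$. We write $O^*(b)$ for a quantity whose norm is at most $Cb\,\zeta^C$ on $\Omega$. Part (i) below shows that $\mathbb E\,O^*(b)=O(b)$.

**Proposition 2 (Moment bounds and covariance enclosure).**

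(i) We have $|\mathbb E\nabla\phi|\le2\lambda s^2$, where $\nabla\phi$ is viewed as a vector in $\mathbb R^D$. For each integer $j\ge1$, $\mathbb E\zeta^j$ is bounded by a constant depending only on $j$.

(ii) For every unit vector $e\in\mathbb R^D$,
$$\langle e,J(a)e\rangle\le\mathbb E\langle W^{-1}P_xe,P_xe\rangle+Cs^2/\lambda.\tag{9}$$
If $s^2\le\lambda$, then for every $w\in\mathbb R^D$ with $|w|\le1/\lambda$,
$$\langle e,J(a)e\rangle\ge\mathbb E\bigl[2\langle P_xe,P_xw\rangle-\langle WP_xw,P_xw\rangle\bigr]-Cs^2/\lambda.\tag{10}$$

*Proof.* For part (i), let $\chi=1-e^{(\phi-\lambda/8)/\sigma^2}$. This function lies in $[0,1]$ on $\Omega$ and vanishes on $\partial\Omega$. For a tangent field $Y$, the divergence theorem applied to $\chi e^{-V-\phi/\sigma^2}Y$ gives
$$\mathbb E\langle Y,\nabla\phi\rangle=\sigma^2\,\mathbb E\bigl[\chi\,(\operatorname{div}Y-\langle Y,\nabla V\rangle)\bigr].\tag{11}$$
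For $Y=P_xe$ with $|e|=1$, we have $|\operatorname{div}Y|=|\langle\operatorname{tr}\mathrm{II},e\rangle|\le k$. Hence $|\mathbb E\nabla\phi|\le2n\sigma^2=2\lambda s^2$.

Next let $Y_0=\nabla\frac12d_{\mathcal M}(m,\cdot)^2$ and $q=\langle Y_0,\nabla\phi\rangle$. Convexity gives $q\ge\phi$. Taking $Y=\phi^jY_0$ in (11) and using (F2), we obtain
$$\mathbb Eq\le3n\sigma^2,\qquad\mathbb E\phi^jq\le(j+3n)\sigma^2\,\mathbb E\phi^{j-1}q\quad(j\ge1).$$
Induction bounds every moment of $\phi/(n\sigma^2)$.

For part (ii), let $G=W+\sigma^2(\mathrm{Ric}+\nabla^2V)$. Then $\|G-W\|\le3\lambda s^2$, so $G\succeq(1-6s^2)W$ on $\Omega$. Apply (F4) on $\Omega$ to $f=\langle e,x\rangle$. Together with $\|W^{-1}\|\le2/\lambda$ and (6), this gives (9).

For (10), work on all of $\mathcal M$. Let $g=\langle w,x\rangle$ and $\mathcal Lg=\sigma^2\Delta g-\langle\nabla\phi+\sigma^2\nabla V,\nabla g\rangle$. Then $\int\mathcal Lg\,d\rho=0$. Integration by parts and Bochner's formula give
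$$\int f\,\mathcal Lg\,d\rho=-\sigma^2\!\int\langle\nabla f,\nabla g\rangle\,d\rho,\qquad\int(\mathcal Lg)^2d\rho=\sigma^2\!\int\bigl(\langle G\nabla g,\nabla g\rangle+\sigma^2\|\nabla^2g\|_{\rm HS}^2\bigr)d\rho.$$
Here $\|\nabla^2g\|_{\rm HS}^2\le k|w|^2$. Expanding $\operatorname{Var}_\rho(f+\mathcal Lg)\ge0$ yields
$$\langle e,J(a)e\rangle\ge\int\bigl[2\langle P_xe,P_xw\rangle-\langle WP_xw,P_xw\rangle\bigr]d\rho-4s^2/\lambda.$$
The integrand is bounded in absolute value by $C\lambda^{-2}(1+|x-m|^2)$. By Proposition 1(ii), conditioning on $\Omega$ changes the integral by $O(s^4/\lambda^2)=O(s^2/\lambda)$. ∎

### A.3 Sharp Approximation of the Geometric Operators

**Proposition 3 (Non-asymptotic geometry of the ideal denoising map).** There are universal constants $c,C>0$ with the following property. Assume (A1)–(A2) with $\tau=1$ and the bounds (1). Let $0\le r<1$, define $\lambda,s,\theta$ by (2), and put $\varepsilon=s+r\theta$. If $\sigma^2\le c\lambda/(n+\mathcal E)$, then for every $a\in U_r$,
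$$|R(a)-\Pi(a)|\le Cs\varepsilon,\qquad\|J(a)-\mathrm D\Pi(a)\|\le C\theta\varepsilon/\lambda.$$

*Proof.* We use $s\le\theta\le1$ and $s\le\varepsilon\le2\theta$ throughout.

*Step 1: the saturated regime.* By (6), $|R(a)-m|\le\mathbb E|u|+Cs^4\le Cs$. By (9), $0\preceq J(a)\preceq(C/\lambda)I$, and also $\|\mathrm D\Pi(a)\|\le1/\lambda$. This proves the proposition when $s>\ell$ and $r>\frac12$. Two cases remain, and $s^2\le\lambda$ in both:

- **(a)** $s\le\ell$, so that $\theta=s/\ell$;
- **(b)** $s>\ell$ and $r\le\frac12$, so that $\theta=1$ and $\lambda\ge\frac12$.

*Step 2: expansion along geodesics.* Let $F=F(u):T_m\mathcal M\to\mathbb R^D$ be parallel transport along $t\mapsto\exp_m(tu)$, for $0\le t\le1$. Put
$$B=H^{-1/2},\qquad\widehat W(u)=BF^*WFB,\qquad y=H^{1/2}u.$$
We claim that there is a linear map $T$, with $\|T(u)\|\le C\varepsilon|u|/s$, such that
$$F=F(0)+\mathrm{II}_m(u,\cdot)+O^*(\sqrt\lambda\,s\theta),\qquad\widehat W=I+T(u)+O^*(\theta\varepsilon),\qquad y=O^*(\sqrt\lambda\,s).\tag{12}$$

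Along a complete unit-speed geodesic, evaluate $\mathrm{II}$ on parallel unit tangent fields and pair it with a parallel unit normal field. The resulting function is bounded by $1$, and its second derivative is bounded by $\kappa$. Taylor's formula with increment $\kappa^{-1/2}$ gives $\|\nabla\mathrm{II}\|\le C\sqrt\kappa$.

A parallel tangent field $v$ has ambient derivative $\mathrm{II}(\gamma',v)$, and its second ambient derivative is $O(\sqrt\kappa\,|v|)$. The remainder in the expansion of $F$ is therefore at most $\min\{2|u|,C\sqrt\kappa|u|^2\}$. This proves the first claim in both cases.

For every $u\in T_m\mathcal M$, define the symmetric form $S(u)=\langle\mathrm{II}(F\cdot,F\cdot),\nu\rangle$, where $\nu$ is held fixed in $\mathbb R^D$. Then $\|S(u)\|\le1$. By (5), and (F1) applied to normals at $x$,
$$F^*WF=I-rS(u)+O(|u|^2).\tag{13}$$
In case (b), this gives $\widehat W=I+O(r+|u|^2)$, so we take $T=0$. Also $|y|\le\sqrt2\,|u|$, and (12) follows.

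Now consider case (a). By the Gauss and Weingarten formulas, the second derivative of $S$ along a unit ray is at most $\kappa+3\|\nabla\mathrm{II}\|+1\le C\kappa$. Hence
$$S(u)=S_\nu+S_1(u)+O(\kappa|u|^2),\qquad S_1(u)=\langle\nabla_u\mathrm{II},\nu\rangle.$$
Since $-I\preceq S_\nu\preceq I$, we have $I-S_\nu\preceq2H$. For $|u|=\ell$, the inequalities $S(\pm u)\preceq I$ then give
$$\pm S_1(u)\preceq I-S_\nu+C\lambda I\preceq CH.$$
By linearity, $\|BS_1(u)B\|\le C|u|/\ell$ for every $u$.

Set $T(u)=-rBS_1(u)B$, so that $\|T(u)\|\le Cr|u|/\ell=Cr\theta|u|/s$. Using (13) and $1/\lambda=1+r/\lambda\le1+r/\ell^2$, we get
$$\|\widehat W-I-T(u)\|\le C\bigl(|u|^2+r|u|^2/\ell^2\bigr)=O^*(s^2+r\theta^2)=O^*(\theta\varepsilon).$$
These bounds also show that $\widehat W\succeq\frac12I$ when $|u|\le c_1\ell$, for a universal $c_1>0$. Let $t=\min\{1,c_1\ell/|u|\}$. Then $\phi(x)\ge\phi(\exp_mtu)\ge t^2|y|^2/4$. As $1/t=O^*(1)$ and $\sqrt\phi\le\sqrt\lambda\,s\zeta$, the last claim of (12) follows.

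*Step 3: the mean.* By (12), $\widehat W=I+O^*(\varepsilon)$, and $\zeta$ is nondecreasing along geodesics from $m$ in $\Omega$. Integrating the Hessian along such a geodesic gives
$$BF^*\nabla\phi(x)=\int_0^1\widehat W(tu)\,y\,dt=y+O^*(\sqrt\lambda\,s\varepsilon).$$
Because $\mathrm{II}_m$ takes normal values, (12) also gives $BP_mFB^{-1}=I+O^*(s)$. Since $\nabla\phi=FF^*\nabla\phi$, it follows that
$$BP_m\nabla\phi=y+O^*(\sqrt\lambda\,s\varepsilon).$$
Proposition 2(i) now yields $|\mathbb Ey|\le C\sqrt\lambda\,s\varepsilon$, so
$$|\mathbb Eu|\le Cs\varepsilon.\tag{14}$$
Since $|x-m-u|\le|u|^2/2$, (6) and (14) prove the bound on $R$.

*Step 4: the covariance.* Fix a unit vector $e$. Put $b_0=BP_me$ and $w=Bb_0$. Then $|b_0|^2=\langle e,\mathrm D\Pi(a)e\rangle\le1/\lambda$ and $|w|\le1/\lambda$. By (12), and because $w$ is tangent at $m$,
$$b:=BF^*e=b_0+b_1(u)+O^*(s\theta),\qquad\tilde b:=B^{-1}F^*w=b_0+O^*(s\theta/\sqrt\lambda).$$
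Here $b_1$ is linear and $|b_1(u)|\le|u|/\sqrt\lambda$.

The integrands in (9) and (10) are $\langle\widehat W^{-1}b,b\rangle$ and $2\langle b,\tilde b\rangle-\langle\widehat W\tilde b,\tilde b\rangle$. We claim that both equal
$$|b_0|^2+\Lambda(u)+O^*(\theta\varepsilon/\lambda),\qquad\Lambda(u)=2\langle b_0,b_1(u)\rangle-\langle T(u)b_0,b_0\rangle.\tag{15}$$
The form $\Lambda$ is linear, with $|\Lambda(u)|\le C\varepsilon|u|/(\lambda s)$.

For the second integrand, (15) follows by multiplying out. The same holds for the first wherever $\|\widehat W-I\|\le\frac12$, since there $\widehat W^{-1}=I-T(u)+O^*(\theta\varepsilon)$. At the remaining points, $1\le4\|\widehat W-I\|^2=O^*(\theta\varepsilon)$. The first integrand lies in $[0,2/\lambda]$ and $|b_0|^2+\Lambda(u)=O^*(1/\lambda)$, so (15) holds there too.

By (14), $\mathbb E\Lambda(u)=\Lambda(\mathbb Eu)=O(\varepsilon^2/\lambda)$. Thus (9) and (10) give
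$$|\langle e,(J(a)-\mathrm D\Pi(a))e\rangle|\le C\theta\varepsilon/\lambda.$$
Both matrices are symmetric, which completes the proof. ∎

### A.4 Optimality of the Bounds

Fix $D>k\ge1$, $\kappa\ge1$, $\mathcal E\ge6k$ and $0\le r<1$. Let $\mathcal C$ be the class of pairs $(\mathcal M,\mu)$ that satisfy (A1)–(A2) and (1) with $\tau=1$ and $n=k$. Let $\mathrm{Err}_R$ and $\mathrm{Err}_J$ be the suprema of $|R(a)-\Pi(a)|$ and $\|J(a)-\mathrm D\Pi(a)\|$ over $\mathcal C$ and $a\in U_r$.

**Proposition 4 (Matching lower bounds).** There is a universal $c>0$ such that:

(i) If $\sigma^2\le c\lambda/k$, then $\mathrm{Err}_R\ge cs\varepsilon$ and $\mathrm{Err}_J\ge c\theta\varepsilon/\lambda$.

(ii) If $\sigma^2\ge14\lambda/(k+\mathcal E)$, then $\mathrm{Err}_R\ge\frac12$ and $\mathrm{Err}_J\ge\sigma^{-2}$.

*Proof.* All examples lie in $\mathbb R^{k+1}\subset\mathbb R^D$, with orthonormal basis $e_0,\dots,e_k$. We use $\operatorname{vol}S^k\le2(k+1)\omega_k$. In Steps 1–6 the density is uniform.

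*Step 1: the sphere.* Let $\mathcal M=S^k$ and $a=\lambda m$. Rotational equivariance gives $R(a)=tm$ for some $t\in[0,1]$. It also shows that $J(a)$ acts on $T_m\mathcal M$ as $t/\lambda$, whereas $\mathrm D\Pi(a)$ acts as $1/\lambda$. Moreover,
$$2(1-t)=\int|x-m|^2d\rho\ge\sigma^2\operatorname{tr}J(a)\ge ts^2.$$
Hence $1-t\ge s^2/3$, and
$$\mathrm{Err}_R\ge s^2/3,\qquad\lambda\,\mathrm{Err}_J\ge s^2/3.\tag{16}$$

*Step 2: perturbed spheres.* We choose small universal constants in the order $\beta$, $\theta_0$, $c$. Put $\ell'=\max\{\ell,s/\theta_0\}\le1$ and $\theta'=s/\ell'$. Then $\theta_0\theta\le\theta'\le\theta_0$.

On $\mathbb R^k$, let $\psi(v)$ be either $v_1|v|^2$ or $-|v|^4$, multiplied by a fixed smooth function of $|v|^2$ that equals $1$ for $|v|\le\frac14$ and $0$ for $|v|\ge\frac12$. Define $\Psi(v)=\beta\lambda\ell'^2\psi(v/\ell')$. Then $\Psi$ has zero $2$-jet at the origin, and
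$$\|D^j\Psi\|\le C\beta\lambda\ell'^{\,2-j}\quad(j\le4),\qquad|\Psi(v)|+|v||D\Psi(v)|\le C\beta\lambda|v|^2.$$
Take the sphere of radius $1+\lambda$ centered at $(1+\lambda)e_0$. Its lower cap over $|v|\le\frac12$ is the graph of $h_0(v)=1+\lambda-\sqrt{(1+\lambda)^2-|v|^2}$. Obtain $\mathcal M$ by replacing $h_0$ with $h=h_0+\Psi$.

In this chart, the metric, the Christoffel symbols and the scalar second fundamental form are
$$I+Dh\otimes Dh,\qquad\frac{D^2h\otimes Dh}{1+|Dh|^2},\qquad\frac{D^2h}{\sqrt{1+|Dh|^2}}.\tag{17}$$
The principal curvatures are $(1+\lambda)^{-1}+O(\beta\lambda)$, so they lie in $[\frac14,1]$ for small $\beta$. By Blaschke's rolling theorem (Schneider, 2014, §3.2), a closed convex hypersurface with principal curvatures at most $1$ has an interior tangent unit ball at every point. Thus the reach is at least $1$.

By (17), $\nabla^2\mathrm{II}$ is affine in $(D^3h,D^4h)$, with coefficients that are Lipschitz in $(Dh,D^2h)$. No trace occurs, so these bounds are dimension-free. The tensor vanishes for $h=h_0$. Therefore $\|\nabla^2\mathrm{II}\|\le C\beta\lambda/\ell'^2\le\kappa$.

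Finally, $\mathcal M$ is a convex hypersurface inside a ball of radius $3$, so $\operatorname{vol}\mathcal M\le e^{6k}\omega_k$. Hence the example belongs to $\mathcal C$, and Propositions 1 and 2 apply to it with $6k$ in place of $\mathcal E$.

*Step 3: the potential.* Take $a=re_0$, so that $m=0$, and put $\alpha=2\lambda/(1+\lambda)\in[\lambda,2\lambda]$. The set $\Omega$ lies in the chart, where $\phi=2\lambda h_0-r\Psi+h_0\Psi+\frac12\Psi^2$. Let $\widetilde W$ be the coordinate matrix of the covariant Hessian of $\phi$. By (17),
$$P_m\nabla\phi=\alpha v-rD\Psi+O(\lambda|v|^3),\qquad\widetilde W=\alpha I-rD^2\Psi+O(\lambda|v|^2).\tag{18}$$
We have $|v|\le|u|\le C|v|$, so $v=O^*(s)$ and $q\le C\lambda|v|^2$. Markov's inequality bounds the probability of $\{\phi>\lambda/16\}$ by $48s^2$, so $\mathbb E\chi\ge\frac12$. By (F2) and (11) with $Y=Y_0$, we get $\mathbb Eq\ge k\sigma^2/4$. Hence, for a universal $c_2>0$,
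$$\mathbb E|v|^2\ge c_2s^2.\tag{19}$$

*Step 4: the cubic perturbation.* Here
$$\partial_1\Psi=\beta\lambda(|v|^2+2v_1^2)/\ell'+O(\lambda|v|^3/\ell'^2),$$
where the remainder accounts for the region $|v|>\ell'/4$. By (19), for small $\theta_0$,
$$\mathbb E\,\partial_1\Psi\ge\lambda s\theta'(c_2\beta-C\theta')\ge\tfrac12c_2\beta\lambda s\theta'.$$
Proposition 2(i) and (18) give $\alpha\,\mathbb Ev_1=r\,\mathbb E\,\partial_1\Psi+O(\lambda s^2)$. With (6), for a universal $c_3>0$,
$$\mathrm{Err}_R\ge c_3\,rs\theta-Cs^2.\tag{20}$$

Now let $r=0$. Then $\mathbb Ev_1=O(s^2)$, and $W=I+O(|u|^2)$ by (F1). Taking $w=e$ in (9) and (10) gives $J(a)=\mathbb EP_x+O(s^2)$. Also
$$\langle e_0,P_xe_1\rangle=\frac{\partial_1h}{1+|Dh|^2}=\tfrac12v_1+\partial_1\Psi+O(|v|^3),$$
whereas $\langle e_0,\mathrm D\Pi(a)e_1\rangle=0$. Hence
$$\mathrm{Err}_J\ge c_3\,s\theta-Cs^2\qquad\text{when }r=0.\tag{21}$$

*Step 5: the quartic perturbation.* Return to general $r$, and write $\widetilde W=\alpha(I+A)$. For $|v|\le\ell'/4$, we have $-D^2\Psi\succeq4\beta\lambda|v|^2\ell'^{-2}I$. By (18), on all of $\Omega$,
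$$A_{11}\ge2\beta r\frac{|v|^2}{\ell'^2}-Cr\frac{|v|^4}{\ell'^4}-C|v|^2,\qquad\|A\|\le Cr\frac{|v|^2}{\ell'^2}+C|v|^2.$$
Since $\widetilde W\succeq\frac\lambda2I$, we have $I+A\succeq\frac14I$, and therefore $(I+A)^{-1}\preceq I-A+4A^2$. For $e=e_1$, the integrand in (9) is $(\widetilde W^{-1})_{11}$. Using (19),
$$\alpha\langle e_1,J(a)e_1\rangle\le1-r\theta'^2(2c_2\beta-C\theta'^2)+Cs^2.$$
On the other hand, $\alpha\langle e_1,\mathrm D\Pi(a)e_1\rangle=1$. For small $\theta_0$, and after decreasing $c_3$,
$$\lambda\,\mathrm{Err}_J\ge c_3\,r\theta^2-Cs^2.\tag{22}$$

*Step 6: conclusion of (i).* Adding a multiple of (16) absorbs the terms $Cs^2$ in (20)–(22). This gives $\mathrm{Err}_R\gtrsim s^2+rs\theta=s\varepsilon$ and $\lambda\,\mathrm{Err}_J\gtrsim r\theta^2$.

It remains to show $\lambda\,\mathrm{Err}_J\gtrsim s\theta$. If $r\ge\frac12$, this follows from $s\theta\le2r\theta^2$. If $r<\frac12$, use (16) and (21) at radius $0$. This suffices because $U_0\subset U_r$, and each of $s,\theta,\lambda$ changes by a factor of at most $2$ between the two radii.

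*Step 7: the noise threshold.* The hypothesis of (ii) implies $6\lambda/\sigma^2\le\mathcal E/2$. Let $\mathcal M$ be the union of the unit spheres centered at $\pm2e_0$. It has reach $1$, and $\nabla\mathrm{II}=0$. Take $a=\lambda e_0$, so that $\Pi(a)=e_0$.

Reflecting a point of the sphere about $2e_0$ in $e_0^\perp$ increases its squared distance to $a$ by at most $12\lambda$. The ratio $\varrho$ of the integrals of $e^{-\phi/\sigma^2}$ over the far and near spheres therefore lies in $[e^{-\mathcal E/2},1]$.

Give the near sphere mass $\varrho/(1+\varrho)$ and the far sphere the remaining mass, uniformly on each. Then $\nabla V=0$ and
$$p\ge\frac{e^{-\mathcal E/2}}{4(k+1)\omega_k}\ge\frac{e^{-\mathcal E}}{\omega_k},$$
so the example belongs to $\mathcal C$.

Each sphere has posterior mass $\frac12$. On the far sphere, $x_0\le-1$. On the near sphere, $x_0\ge1$, and its conditional mean is at most $2$ because the likelihood decreases in $x_0$ there. Thus $\langle R(a),e_0\rangle\le\frac12$ and $\operatorname{Var}_\rho(x_0)\ge1$. Since $\Pi(a)=e_0$ and $\mathrm D\Pi(a)e_0=0$, part (ii) follows. ∎
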